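# THE HYPERPARAMETER COST OF NEURAL-NETWORK MEANS FOR GAUSSIAN PROCESSES WITH LEARNED KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian process (GP) with a fixed prior cannot represent a typical neural network at polynomial RKHS cost. In practice the prior is learned, and a kernel fitted to the network removes this obstruction. We determine how much has to be learned. The target is a random one-hidden-layer network with $d$ Gaussian inputs and width $m=d^{\gamma+o(1)}$, where $\gamma<1$. We allow any family of priors and any selection rule, subject only to a hyperparameter budget of $\beta$ nats per network weight. At RKHS cost $d^p$, or with $d^p$ observations, we find the limiting optimal squared error exactly for $p>1+\gamma$ outside a discrete set. For one neuron with Hermite coefficients $c_j$, it is $\sum_j c_j^2\Pr\{\mathrm{Bin}(j,e^{-2\beta})>p\}$. For a network, the optimum divides the budget among the neurons and encodes them separately. Marginal-likelihood maximisation over a suitable family attains it. For ReLU the error has order $e^{-3\beta}$ for every such $p$, so the kernel must hold two thirds of the information used to store the rounded network itself. In fixed dimension, exact representation of width-$m$ ReLU networks takes precisely $m(d-2)$ continuously selected hyperparameters.

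## 1 INTRODUCTION

Sparse variational Gaussian processes (SVGPs) predict with finite sums of basis functions. When the inducing variables make these functions look like neurons, the predictor is a neural network equipped with GP uncertainty (Sun et al., 2020; Dutordoir et al., 2021). Anonymous (2026) identified two obstacles to this programme. Almost no ReLU neuron lies in a given trace-class reproducing kernel Hilbert space (RKHS) when $d\ge3$. Smooth non-polynomial neurons may lie in it, but their cost is superpolynomial in $d$.

Both results fix the prior before the network is drawn. Most GP models instead fit hyperparameters, ranging from a few lengthscales to the weights of a deep kernel (Wilson et al., 2016; Stephenson, 2026). If the hyperparameters copy the hidden layer, every neuron becomes cheap, and the GP is reduced to a Bayesian last layer. This leaves the main question open: how much of a network must be placed in the kernel, and how much can GP inference supply?

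We answer this question without restricting the form of the kernel. There are three main results.

- **Exact means need nearly all weights as hyperparameters.** Let the activation have its first derivative jump at order $s$. The hyperplanes used by all finite networks in one trace-class RKHS form a set of zero $(2s+1)$-dimensional measure (Theorem 1). Width-$m$ networks therefore need $m(d-2s)$ continuously selected hyperparameters, which is sharp for powers of ReLU (Theorem 2).
- **Approximate means obey an exact trade-off.** In high dimension, we compute the smallest error compatible with given hyperparameter and RKHS budgets, including the constant, for every continuous activation of polynomial growth (Theorem 3). This is the central result.
- **The same formula is the optimal learning curve.** It bounds the risk of GP regression under every rule for selecting hyperparameters, and marginal likelihood attains it. Under a variance budget, learning the inducing variables does not improve it (Theorem 7).

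## 2 BACKGROUND AND RELATED WORK

### 2.1 Sparse GP Means and RKHS Cost

Throughout, $\nu=\mathcal N(0,I_d)$, and function norms without a subscript are those of $L^2(\nu)$. A prior has a non-zero positive trace-class covariance operator $T$ and RKHS $\mathcal H_T=\operatorname{Ran}(T^{1/2})$. Following Anonymous (2026), the *cost* of $h$ is $\operatorname{tr}(T)\|h\|_{\mathcal H_T}^2$. The error achievable at cost $R$ is

$$\operatorname{err}_T(f;R):=\inf\big\{\|f-h\|^2:\ \operatorname{tr}(T)\|h\|_{\mathcal H_T}^2\le R\big\}.$$

Their Proposition 6 links cost to the evidence lower bound (ELBO). Take a centred prior and a Gaussian likelihood of variance $\varsigma^2$. If an SVGP with mean $h$ has an ELBO at least as large as the one obtained by setting its mean to zero, then

$$\operatorname{tr}(T)\|h\|_{\mathcal H_T}^2\le \operatorname{tr}(T)\,|y|^2/\varsigma^2. \tag{1}$$

This holds for arbitrary data-dependent inducing variables.

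### 2.2 Fixed and Learned Kernels

With $d^p$ observations, rotation-invariant kernels learn only polynomial components of degree at most $p$ (Ghorbani et al., 2021). Dimension arguments give related bounds for arbitrary fixed kernels (Kamath et al., 2020). Giordano et al. (2022) prove contraction lower bounds for every centred GP prior, and note that these do not cover learned features.

On the positive side, one gradient step adds a few informative directions to a random-feature kernel, and nonlinear functions of those directions become learnable (Ba et al., 2022; Dandi et al., 2024). Our optimal kernels have a similar structure. The main new content is the converse: no other use of the same amount of information does better. Approximation from a finite list of subspaces is the setting of Temlyakov's (1998) nonlinear widths. We know of no earlier exact asymptotics for neural networks in that setting.

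### 2.3 Sources of the Proof Techniques

The membership argument uses oscillating ridge functions, as in Candès (1999), and local polynomial approximation of neurons, as in Siegel & Xu (2024). Counting parameters through continuous selection follows DeVore et al. (1989).

The high-dimensional argument starts from pinning, in which a small amount of extra information removes correlations (Montanari, 2008; Eldan, 2020). We use its Gaussian-channel form (El Alaoui & Montanari, 2022), and prove a version for tensor powers with the sharp dimension threshold (Lemma 10). Interactions between neurons are controlled by a matrix inequality (Lemma 11). Its first step combines the decomposition of Mostow (1955) with a special case of an inequality of Ando (1979), both of which we reprove.

## 3 RKHS MEMBERSHIP UNDER LEARNED PRIORS

In this section $\sigma$ has polynomial growth, and its restrictions to the two half-lines extend to $C^s$ functions up to $0$. Its first non-zero derivative jump at $0$ has order $s\ge0$. For ReLU, $s=1$.

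Let $\mathcal P=\mathbb S^{d-1}\times\mathbb R$ be the $d$-dimensional manifold of oriented hyperplanes $\theta=(w,b)$. A *reduced network* is a finite sum $\sum_\ell a_\ell\,\sigma(r_\ell(w_\ell^\top x+b_\ell))$ with $a_\ell\ne0$, $r_\ell>0$ and distinct unoriented hyperplanes.

**Theorem 1 (Size of the admissible set).** *For any positive trace-class $T$, the set $\Sigma_T\subset\mathcal P$ of hyperplanes that occur in some reduced network in $\mathcal H_T$ has zero $(2s+1)$-dimensional Hausdorff measure.*

For $d\ge2s+1$, this contains the almost-everywhere obstruction of Anonymous (2026, Theorem 4). It also bounds the exceptional set independently of $d$, and it covers trained networks whose output weights are chosen to produce cancellations.

Now let $Q_1,\dots,Q_m\subset\mathcal P$ be compact $d$-dimensional coordinate cubes representing disjoint sets of unoriented hyperplanes. Fix non-zero $a_\ell$. For $\boldsymbol\theta\in Q=\prod_\ell Q_\ell$, write $f_{\boldsymbol\theta}(x)=\sum_\ell a_\ell\sigma(w_\ell^\top x+b_\ell)$.

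**Theorem 2 (Exact hyperparameter count).** *Let $d\ge2s$, and let $(T_\eta)_{\eta\in\mathbb R^n}$ be any family of positive trace-class operators. If a continuous map $\eta:Q\to\mathbb R^n$ satisfies $f_{\boldsymbol\theta}\in\mathcal H_{T_{\eta(\boldsymbol\theta)}}$ for all $\boldsymbol\theta$, then*

$$n\ge m(d-2s).$$

*For $\sigma(t)=t_+^s$, such a family and map exist with $n=m(d-2s)$.*

Thus only two of the $d$ parameters of each ReLU hyperplane can be left to the inducing variables. No regularity of $\eta\mapsto T_\eta$ is assumed. Some restriction on the selection is necessary, because one real number can encode every weight. Both theorems are proved in Appendix A.

## 4 HIGH-DIMENSIONAL COST UNDER LEARNED PRIORS

### 4.1 The Exact Trade-Off

We now allow approximation and discontinuous selection, and measure hyperparameters by the logarithm of the number of their possible values.

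Let $\sigma$ be continuous with polynomial growth. Write $\sigma=\sum_jc_jh_j$ in normalised Hermite polynomials. A common bias or weight scale can be absorbed into $\sigma$. The target is

$$g(x)=\frac1{\sqrt m}\sum_{\ell=1}^m a_\ell\,\sigma_{w_\ell}(x),\qquad \sigma_w(x)=\sigma(w^\top x), \tag{2}$$

where the weights $w_\ell\sim\mathcal N(0,I_d/d)$ and the uniform signs $a_\ell$ are independent. As $d\to\infty$, we assume

$$\frac{\log m}{\log d}\to\gamma\in[0,1),\qquad p>1+\gamma,\qquad p\notin\mathbb Z,\quad p-\gamma\notin\mathbb Z. \tag{3}$$

The second condition says that $d^p$ exceeds the number $md$ of weights. Put $k=\lfloor p-\gamma\rfloor\ge1$ and define

$$B_j(\delta)=\Pr\{\mathrm{Bin}(j,\delta)>k\},\qquad \Phi(u)=\sum_{j>p}c_j^2\,B_j(e^{-2u}),$$

$$\Phi_m(\beta)=\min\Big\{\frac1m\sum_{\ell=1}^m\Phi(u_\ell):\ u_\ell\ge0,\ \frac1m\sum_{\ell=1}^m u_\ell\le\beta\Big\}.$$

Then $\Phi_1=\Phi$. As $m\to\infty$, $\Phi_m$ converges to the lower convex envelope $\Phi_\infty$ of $\Phi$.

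**Theorem 3 (Hyperparameter–cost trade-off).** *Assume (2) and (3), and fix $\beta\ge0$. Every sequence of families $(T_\eta)$ with at most $e^{\beta md}$ members satisfies*

$$\min_\eta\operatorname{err}_{T_\eta}(g;d^p)\ge\Phi_m(\beta)-o_P(1).$$

*For some such sequence, the left-hand side equals $\Phi_m(\beta)+o_P(1)$.*

The minimum is taken with full knowledge of $g$, so the bound covers every learning rule. The proof is in Appendices B and C.

To read the formula, note that $ud$ nats specify a direction that explains a fraction $1-e^{-2u}$ of the squared length of $w$. The degree-$j$ component of $\sigma_w$ is a multiple of $w^{\otimes j}$. Each of its $j$ factors splits into a known and an unknown part, so its energy is binomially distributed over the number of unknown factors. Terms with $i$ unknown factors need about $md^i$ features, which is affordable exactly when $i\le k$. Degrees below $p$ need no hyperparameters.

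### 4.2 Consequences

At $\beta=0$, the formula gives the fixed-kernel value $\sum_{j>p}c_j^2$. At large $\beta$, it depends on the smoothness of the activation.

**Corollary 4 (Information per weight).** *For ReLU, $\Phi_m(\beta)\asymp e^{-3\beta}$. For tanh and Softplus, $\Phi_m(\beta)\asymp e^{-2(k+1)\beta}$. The constants do not depend on $m$ or $\beta$.*

Squared error $\varepsilon$ for ReLU therefore takes $\frac13md\log(1/\varepsilon)+O(md)$ nats. Rounding the weights achieves that error with $\frac12md\log(1/\varepsilon)+O(md)$ nats and no GP. A larger polynomial budget changes only the $O(md)$ term.

Uniform allocation is not always optimal. If $c_{k+1}=0$, then $\Phi(0)-\Phi(u)=O(u^2)$. For a wide network, a small budget should then be concentrated on a fraction of the neurons. This happens for ReLU when $\gamma=0$ and $2<p<3$.

**Corollary 5 (Smooth hyperparameters).** *Assume (2) and (3). Suppose $\eta\mapsto T_\eta/\operatorname{tr}(T_\eta)$ is $d^{O(1)}$-Lipschitz from $[0,1]^n$ to the operator norm. If $n\log d=o(md)$, then*

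$$\inf_\eta\operatorname{err}_{T_\eta}(g;d^p)\ge\sum_{j>p}c_j^2-o_P(1).$$

For example, learning $d$ polynomially bounded inverse lengthscales in a squared-exponential kernel gives no asymptotic gain once $m\gg\log d$.

When each neuron is to serve as an inducing cross-covariance, the neurons must be approximated individually. In that case the width is unrestricted.

**Corollary 6 (Layers of any width).** *Let $m=m_d$ be arbitrary, let $p>1$ be a non-integer, and define $\Phi$ with $\gamma=0$. Every sequence of families with at most $e^{\beta md}$ members satisfies*

$$\min_\eta\frac1m\sum_{\ell=1}^m\operatorname{err}_{T_\eta}(\sigma_{w_\ell};d^p)\ge\Phi_\infty(\beta)-o_P(1).$$

## 5 REGRESSION WITH LEARNED HYPERPARAMETERS

We observe $N=\lfloor d^p\rfloor$ pairs with $x_i\sim\nu$ and $y_i=g(x_i)+\varsigma\zeta_i$. Here $\varsigma>0$ is fixed and the $\zeta_i$ are standard Gaussian. The inputs, noise variables and $g$ are independent.

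**Theorem 7 (Optimal learning curve).** *Assume (2) and (3). Consider families of at most $e^{\beta md}$ trace-class GP priors, from which one prior is selected using the data.*

*(a) For every family and selection rule, the exact posterior mean $\hat h$ satisfies*

$$\|\hat h-g\|^2\ge\Phi_m(\beta)-o_P(1).$$

*The priors may have non-zero means. The amplitude and likelihood variance may be tuned outside the budget.*

*(b) For centred priors, the same bound holds for SVGP means with arbitrary learned inducing variables, provided that, with probability tending to one, (1) holds with right-hand side at most $d^{p+o(1)}$.*

*(c) For some sequence of families of centred priors, maximising the marginal likelihood gives*

$$\|\hat h-g\|^2=\Phi_m(\beta)+o_P(1).$$

The condition in (b) holds when the variational mean maximises the ELBO and the ratio of prior variance to likelihood variance is $d^{o(1)}$. The inducing variables may then depend on all $md$ weights, to any precision, without improving on the bound. The proof is in Appendix D.

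## 6 CONCLUSION

Learning the kernel removes the RKHS obstruction to neural-network means, at a price that can be computed exactly. In fixed dimension, all but two hyperplane parameters of each ReLU neuron must become hyperparameters. In high dimension, $o(md)$ nats give no improvement over a fixed kernel, and $\beta md$ nats give error $\Phi_m(\beta)$.

The results assume Gaussian inputs, and the formula for scalar networks assumes sublinear width. The optimal family is exponentially large, and we give no efficient way to search it. The trade-off for scalar networks with $m\ge d$ remains open.

## A EXACT MEMBERSHIP

**Proof overview**

A ridge test of thickness $\delta$ detects a derivative jump with squared response of order $\delta^{2s+1}$. Tests at separated hyperplanes are nearly orthogonal, so the trace of $T$ limits how many can respond. Dimension theory then converts this bound into a parameter count.

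### A.1 Proof of Theorem 1

*1. Construct the tests.* We complexify $L^2(\nu)$. Take a non-zero $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$. For $0<\delta<1$, put

$$\psi(t)=\int\chi(\omega)e^{i\omega t}\,d\omega,\qquad \psi_{\theta,\delta}(x)=\delta^{-1/2}\psi\big((w^\top x+b)/\delta\big).$$

For unit vectors, $|\omega w-\omega'w'|^2=(\omega-\omega')^2+\omega\omega'|w-w'|^2$. Write $A=|w-w'|^2/\delta^2$. The Gaussian characteristic function and the substitution $\omega'=\omega+\delta u$ give

$$\langle\psi_{\theta,\delta},\psi_{\theta',\delta}\rangle=\int e^{-u^2/2-iub'}\int\chi(\omega)\chi(\omega+\delta u)\,e^{-\omega(\omega+\delta u)A/2}\,e^{i\omega(b-b')/\delta}\,d\omega\,du.$$

The $n$-th $\omega$-derivative of the inner amplitude is at most $C_ne^{-A/4}$ in absolute value. Integration by parts therefore bounds the inner product by $C(1+|\theta-\theta'|/\delta)^{-d-2}$.

Let $E_\delta$ be a $\delta$-separated subset of a fixed bounded part of $\mathcal P$. The Gram matrix of its tests has bounded absolute row sums. Hence

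$$S_\delta=\sum_{\theta\in E_\delta}\psi_{\theta,\delta}\otimes\psi_{\theta,\delta}$$

has norm bounded uniformly in $\delta$. For fixed $z$ and small $\delta$, the pairing of each test with $e^{iz^\top x}$ is $O(\delta^{-1/2}e^{-(1/\delta-|z|)^2/2})$, while $|E_\delta|=O(\delta^{-d})$. Plane waves have dense span, so $S_\delta\to0$ weakly. Dominated convergence in the eigenbasis of $T$ gives

$$\operatorname{tr}(TS_\delta)\to0. \tag{4}$$

*2. Compute the response of a network.* Let $\theta$ occur in a reduced network $f$. With $\varphi$ the standard normal density, the function

$$F(t)=\mathbb E[f(x)\mid w^\top x+b=t]\,\varphi(t-b)$$

is bounded. A non-parallel neuron contributes a smooth term to $F$, by Gaussian smoothing. A parallel neuron with a different hyperplane contributes a term that is $C^s$ near $0$. Thus $F(t)=q(t)+\alpha t_+^s+o(|t|^s)$, where $q$ is a polynomial of degree at most $s$ and $\alpha\ne0$.

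The function $\psi$ is Schwartz and all its moments vanish. Moreover,

$$\int t_+^s\psi(t)\,dt=s!\,i^{s+1}\int\chi(\omega)\omega^{-s-1}d\omega\ne0.$$

By dominated convergence,

$$\delta^{-s-1/2}\langle f,\psi_{\theta,\delta}\rangle=\delta^{-s}\int F(\delta t)\overline{\psi(t)}\,dt$$

has a non-zero limit as $\delta\to0$.

*3. Count the responding hyperplanes.* For $f\in\mathcal H_T$, we have $|\langle f,u\rangle|^2\le\|f\|_{\mathcal H_T}^2\langle Tu,u\rangle$. Step 2 therefore shows that $\Sigma_T$ is contained in the union of the sets

$$\Sigma_n=\big\{\theta:\ |b|\le n,\ \langle T\psi_{\theta,\delta},\psi_{\theta,\delta}\rangle\ge\delta^{2s+1}/n\text{ for all }\delta<1/n\big\}.$$

Take $E_\delta$ to be a maximal $\delta$-separated subset of $\Sigma_n$. The $\delta$-balls around its points cover $\Sigma_n$, and (4) gives

$$|E_\delta|\,\delta^{2s+1}\le n\operatorname{tr}(TS_\delta)\to0.$$

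So each $\Sigma_n$ has zero $(2s+1)$-dimensional measure. □

### A.2 Proof of Theorem 2

*1. Lower bound.* We use three facts about the topological dimension of compact metric spaces (Hurewicz & Wallman, 1941, Chapters III, VI and VII):

- A space of zero $(r+1)$-dimensional Hausdorff measure has dimension at most $r$.
- The dimension of a product is at most the sum of the dimensions.
- If all fibres of a continuous map into $\mathbb R^n$ have dimension at most $r$, its domain has dimension at most $n+r$.

The $m$ coordinate projections of the fibre over $\eta$ are compact subsets of $\Sigma_{T_\eta}$. By Theorem 1, each has dimension at most $2s$. Every fibre thus has dimension at most $2sm$, and $md\le n+2sm$.

*2. Construction.* Let $\eta$ record $d-2s$ coordinates of each $\theta_\ell$. For fixed $\eta$, the hyperplanes range over $m$ slices of dimension $2s$. It suffices to place all their neurons in one RKHS.

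Suppose $|\theta-\theta_0|\le\delta\le1/2$, and let $Z,Z_0$ be the two pre-activations. Then $|Z-Z_0|\le\delta(|Z_0|+|\zeta|+C)$, where $\zeta$ is standard normal and independent of $Z_0$. If their signs differ, both $|Z|$ and $|Z_0|$ are at most $|Z-Z_0|\le2\delta(|\zeta|+C)$. Since $Z_0$ has bounded density,

$$\|Z_+^s-Z^s\mathbf 1_{\{Z_0>0\}}\|^2\le C\delta^{2s+1}.$$

Let $V_r$ be spanned by polynomials of degree at most $s$ times half-space indicators from a $2^{-r}$-net of the slices, and put $V_0=\{0\}$. Then $\dim V_r=O(2^{2sr})$. Every neuron in the slices is a sum $\sum_{r\ge1}f_r$ with $f_r\in V_r+V_{r-1}$ and $\|f_r\|^2=O(2^{-(2s+1)r})$.

Writing $P_V$ for orthogonal projection onto $V$, set

$$T_\eta=\sum_{r\ge1}\lambda_rP_{V_r+V_{r-1}},\qquad\lambda_r=2^{-(2s+1/2)r}.$$

Its trace is finite. By Cauchy–Schwarz, the squared RKHS norm of the neuron is at most $\sum_r\|f_r\|^2/\lambda_r<\infty$. □

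## B THE LOWER BOUND FOR FAMILIES OF SUBSPACES

**Proof overview**

Functions of cost $d^p$ lie close to a subspace of dimension slightly above $d^p$. The lower bounds of Sections 4 and 5 therefore reduce to the following statement.

**Proposition 8 (Subspace lower bound).** *Assume (2) and (3). For every sequence of families of at most $e^{\beta md}$ subspaces $V_\eta\subset L^2(\nu)$, each of dimension at most $d^p$,*

$$\min_\eta\operatorname{dist}(g,V_\eta)^2\ge\Phi_m(\beta)-o_P(1).$$

We reveal the best index $\eta$ together with a weak noisy observation of the weights. The conditional means of the weights lie in an $m$-dimensional subspace $U\subset\mathbb R^d$. Lemma 9 limits how well $U$ can be aligned with the weights. Lemma 10 shows that the part of $g$ with more than $k$ factors in $U^\perp$ is asymptotically orthogonal to $V_\eta$. Lemma 11 bounds the energy of this part from below.

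### B.1 Reductions and the Auxiliary Observation

The function $\Phi$ is continuous and non-increasing, and tends to $0$. It therefore has a concave modulus of continuity $\omega_\Phi$. Rescaling an allocation and applying Jensen's inequality gives

$$0\le\Phi_m(\beta)-\Phi_m(\beta+h)\le\omega_\Phi(h)\qquad\text{for all }m. \tag{5}$$

Let $W$ be the $m\times d$ matrix with rows $w_\ell$. The matrix $(WW^\top)^{-1/2}W$ is uniformly distributed among matrices with orthonormal rows. Since $m=o(d)$, it differs from $W$ by $o_P(1)$ in operator norm. The map $w\mapsto\sigma_w$ is continuous at unit vectors, uniformly in $d$ by rotation invariance. Averaging over the independent signs shows that the two networks differ by $o_P(1)$. We may therefore assume that $W$ is uniform with

$$WW^\top=I_m.$$

For unit $w$, the map $h_j(w^\top x)\mapsto w^{\otimes j}$ extends to an isometry from the $j$-th Gaussian chaos into $(\mathbb R^d)^{\otimes j}$ (Janson, 1997). Fix $J>p$, and project $g$ and all the $V_\eta$ onto the degrees $p<j\le J$. Distances do not increase, so we may take

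$$g=\bigoplus_{p<j\le J}\frac{c_j}{\sqrt m}\sum_\ell a_\ell w_\ell^{\otimes j}.$$

Its squared norm is at most $\sum_jc_j^2$. Let $\eta$ now denote the index of a closest subspace.

Fix $\varepsilon\in(0,1)$. Take a standard $m\times d$ Brownian motion $Z$ and a time $\tau$ uniform on $[0,\varepsilon d]$, independent of each other and of $(W,a)$. Define

$$Y_v=vW+Z_v,\qquad\mathcal F_u=\sigma\big(\tau,\eta,a,(Y_v)_{v\le\tau+u}\big),\qquad M_u=\mathbb E[W\mid\mathcal F_u].$$

Write $\mathcal F=\mathcal F_0$, $M=M_0$ and $\Xi=W-M$. Denote the rows of $M$ and $\Xi$ by $\mu_\ell$ and $\xi_\ell$. Then $\|M\|_{\rm op}\le1$ and $\|\Xi\|_{\rm op}\le2$.

The function $q(v)=m^{-1}\mathbb E\|\mathbb E[W\mid\eta,a,Y_{[0,v]}]\|_{\rm HS}^2$ is non-decreasing with values in $[0,1]$. Orthogonality of martingale increments gives

$$\frac1m\mathbb E\|M_u-M\|_{\rm HS}^2=\mathbb E[q(\tau+u)-q(\tau)]\le\frac{u}{\varepsilon d}. \tag{6}$$

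Finally, let $U$ be an $\mathcal F$-measurable $m$-dimensional subspace containing every $\mu_\ell$, and put

$$\Delta=WP_{U^\perp}W^\top,\qquad 0\preceq\Delta\preceq I_m.$$

### B.2 The Information Budget

**Lemma 9 (Determinant budget).** *With probability tending to one,*

$$-\frac1{2m}\log\det\Delta\le\beta':=\frac{\beta+2\varepsilon}{1-\varepsilon}.$$

*Proof.* For a deterministic $U$, $\det\Delta$ has Wilks' distribution. It is a product of independent $\mathrm{Beta}(\alpha_\ell,m/2)$ variables, with $\alpha_\ell=(d-m-\ell+1)/2$ for $\ell=1,\dots,m$ (Anderson, 2003, Section 8.4).

Put $z=(1-\varepsilon)d/2$. For large $d$ we have $\alpha_\ell-z\ge\varepsilon d/4$. The moment of order $-z$ of the $\ell$-th factor is then

$$\frac{\Gamma(\alpha_\ell+m/2)}{\Gamma(\alpha_\ell)}\cdot\frac{\Gamma(\alpha_\ell-z)}{\Gamma(\alpha_\ell-z+m/2)}\le e^{C_\varepsilon m}.$$

By Markov's inequality, the claimed bound fails for this $U$ with probability at most $\exp(C_\varepsilon m^2-(\beta+2\varepsilon)md)$.

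The actual $U$ is a function of $(\tau,\eta,a,Y_{[0,\varepsilon d]})$. Consider the reference law under which $Y$ is a Brownian motion independent of $(W,a,\tau)$. The true law has density $\Lambda$ with respect to it, where

$$\log\Lambda=\langle Y_{\varepsilon d},W\rangle-\varepsilon md/2.$$

Under the true law, $\log\Lambda\sim\mathcal N(\varepsilon md/2,\varepsilon md)$. So $\Lambda\le e^{\varepsilon md}$ with probability tending to one.

For each fixed value of the index, the corresponding $U$ is independent of $W$ under the reference law. A union bound over the indices bounds the failure probability by

$$o(1)+\exp\big((\beta+\varepsilon)md+C_\varepsilon m^2-(\beta+2\varepsilon)md\big)=o(1).\qquad\square$$

### B.3 Tensor Powers of the Residual Weights

We use the following consequence of the Schur product theorem. If the vectors $x_\ell$ are the rows of a matrix of norm at most $C_1$, and $|y_\ell|\le C_2$, then

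$$\text{the matrix with rows }x_\ell\otimes y_\ell\text{ has norm at most }C_1C_2. \tag{7}$$

Indeed, its Gram matrix is the entrywise product of the two Gram matrices.

**Lemma 10 (Tensor pinning).** *Fix $i\ge1$. Either let $b_\ell=\mathbf e_\ell$ be the standard basis of $\mathcal B=\mathbb R^m$, or let $i\ge2$ and $b_\ell=a_\ell\in\mathcal B=\mathbb R$. Put*

$$\psi=\frac1{\sqrt m}\sum_\ell b_\ell\otimes\xi_\ell^{\otimes i}.$$

*Let $P$ be an $\mathcal F$-measurable operator on $\mathcal B\otimes(\mathbb R^d)^{\otimes i}$ with $0\preceq P\preceq I$. Suppose $\operatorname{tr}P\le\epsilon_d\,d^i\dim\mathcal B$ for a deterministic sequence $\epsilon_d\to0$. Then $\mathbb E\langle P\psi,\psi\rangle\to0$.*

*Proof.* We use induction on $i$. Constants $C$ depend only on $i$. We express the quadratic form as the correlation of $\Xi$ with a matrix that can be estimated from a little more of $Y$. Inequality (6) then forces that correlation to be small.

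*1. Isolate one factor.* For $S\subset\{1,\dots,i\}$, define

$$Q_S=\sum_\ell b_\ell b_\ell^\top\otimes\bigotimes_{n=1}^iE_{\ell,n},\qquad E_{\ell,n}=\begin{cases}I_d,&n\in S,\\ \xi_\ell\xi_\ell^\top,&n\notin S.\end{cases}$$

These positive operators satisfy

$$\|Q_S\|_{\rm op}\le Cm,\qquad\operatorname{tr}Q_S\le Cm\,d^{|S|},\qquad\|Q_{\{n\}}\|_{\rm op}\le C. \tag{8}$$

The first two bounds hold term by term. The third follows from (7), with $x_\ell=\mathbf e_\ell$ in the first case and $x_\ell=\xi_\ell$ in the second.

For an $m\times d$ matrix $X$ with rows $x_\ell$, let

$$LX=\sum_\ell b_\ell\otimes x_\ell\otimes\xi_\ell^{\otimes(i-1)}.$$

Then $LL^*=Q_{\{1\}}$ and $\psi=L\Xi/\sqrt m$. The matrix $H=L^*P\psi$ satisfies

$$\|H\|_{\rm HS}\le C,\qquad\langle P\psi,\psi\rangle=\langle\Xi,H\rangle/\sqrt m. \tag{9}$$

*2. Estimate $H$ from further observations.* Fix $\kappa>0$ and put $t=\kappa d$. For $n=1,\dots,2i-1$,

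$$\frac{Y_{\tau+nt}-Y_{\tau+(n-1)t}}t-M=\Xi+\frac{G_n}{\sqrt t},$$

where the $G_n$ are independent standard Gaussian matrices, independent of $(W,\mathcal F)$.

The matrix $H$ is multilinear in its $2i-1$ occurrences of $\Xi$. There are $i-1$ in $L^*$ and $i$ in $\psi$. Replace each by a different noisy copy, and call the result $\hat H$. It is $\mathcal F_{(2i-1)t}$-measurable, and

$$\hat H=\sum_{A\subset\{2,\dots,i\}}\ \sum_{S\subset\{1,\dots,i\}}t^{-(|A|+|S|)/2}L_A^*P\psi_S.$$

A subscript lists the slots in which $\Xi$ is replaced by the corresponding $G_n$. The term with $A=S=\emptyset$ is $H$. Under the expectation $\mathbb E_G$ over the $G_n$, distinct terms are orthogonal.

*3. Bound the variance.* We have $\mathbb E_G[L_AL_A^*]=Q_{A\cup\{1\}}$. For $S\ne\emptyset$, independence of the Gaussian rows gives $\mathbb E_G[\psi_S\psi_S^\top]=Q_S/m$. Hence

$$\mathbb E_G\|L_A^*P\psi_S\|_{\rm HS}^2=\frac1m\operatorname{tr}\big(PQ_{A\cup\{1\}}PQ_S\big)\le Cm\,d^{\min(|A|+1,|S|)}.$$

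The inequality applies the norm bound in (8) to one factor and the trace bound to the other. The final bound also holds for $S=\emptyset$, because $|\psi|\le C$.

Suppose $n=|A|+|S|\ge1$. Then $\min(|A|+1,|S|)\le n-1$, except when $A=\emptyset$ and $|S|=1$. Each non-exceptional term therefore contributes at most $C\kappa^{-n}m/d=o(1)$ to $\mathbb E\|\hat H-H\|_{\rm HS}^2$.

For an exceptional term, use the third bound in (8) and $P^2\preceq P$. Its conditional contribution is at most

$$\frac{C}{mt}\operatorname{tr}(PQ_{\{1\}})=\frac{C}{\kappa m}\sum_\ell\big\langle P_\ell\,\xi_\ell^{\otimes(i-1)},\xi_\ell^{\otimes(i-1)}\big\rangle, \tag{10}$$

where

$$P_\ell=\frac1d\sum_{\alpha=1}^d(b_\ell\otimes\mathbf e_\alpha\otimes I)^*P\,(b_\ell\otimes\mathbf e_\alpha\otimes I).$$

The $P_\ell$ are $\mathcal F$-measurable. They satisfy $0\preceq P_\ell\preceq I$ and $\sum_\ell\operatorname{tr}P_\ell\le\epsilon_d\,md^{i-1}$.

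If $i=1$, the $P_\ell$ are scalars and (10) is at most $C\epsilon_d/\kappa$. If $i\ge2$, apply the induction hypothesis with $b_\ell=\mathbf e_\ell$ and the block-diagonal operator $\bigoplus_\ell P_\ell$. In both cases, the expectation of (10) tends to zero. Thus

$$\mathbb E\|\hat H-H\|_{\rm HS}^2\to0.$$

*4. Apply the martingale bound.* Measurability of $\hat H$ gives

$$\mathbb E\langle\Xi,\hat H\rangle=\mathbb E\langle M_{(2i-1)t}-M,\hat H\rangle.$$

Since $\|\Xi\|_{\rm HS}\le2\sqrt m$, Cauchy–Schwarz with (6) and (9) yields

$$\limsup_{d\to\infty}\mathbb E\langle P\psi,\psi\rangle\le C\sqrt{\kappa/\varepsilon}.$$

The left-hand side does not depend on $\kappa$. Letting $\kappa\downarrow0$ completes the proof. □

### B.4 Joint Encoding of Neurons

Hyperparameters could describe combinations such as $w_1+w_2$, so that the errors in different neurons cancel. Such choices produce off-diagonal entries in $\Delta$. The next lemma shows that they cannot improve on separate encoding. We write $\circ$ for the entrywise product, and take the zeroth entrywise power to be the all-ones matrix.

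**Lemma 11 (Diagonal comparison).** *Let $0\prec\Delta\preceq I_m$ and $k\ge1$. There exist $\delta_1,\dots,\delta_m\in(0,1]$ with $\prod_\ell\delta_\ell=\det\Delta$ such that, for every $j>k$,*

$$R_j:=\sum_{i=k+1}^j\binom ji\Delta^{\circ i}\circ(I-\Delta)^{\circ(j-i)}\ \succeq\ \operatorname{diag}\big(B_j(\delta_\ell)\big).$$

*Proof.* *1. Rescale $\Delta$.* Minimise $\operatorname{tr}[(\log S\Delta S)^2]$ over positive diagonal matrices $S$. A minimiser exists, because the objective diverges when an entry of $S$ tends to $0$ or $\infty$. Put $A=S\Delta S$ at a minimiser.

For diagonal $E$, the derivative of the objective along $e^{tE}S$ at $t=0$ is $4\operatorname{tr}(E\log A)$. Hence $\log A$ has zero diagonal, and $\det A=1$. The numbers $\delta_\ell=S_{\ell\ell}^{-2}$ have product $\det\Delta$.

For $n\ge2$, let $K$ be the isometry $\mathbf e_\ell\mapsto\mathbf e_\ell^{\otimes n}$. Then

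$$A^{\circ n}=K^\top A^{\otimes n}K,\qquad K^\top\log(A^{\otimes n})K=n\,(\log A)\circ I=0.$$

For a unit vector $x$, Jensen's inequality for the spectral measure of $Kx$ gives $x^\top A^{\circ n}x\ge e^0=1$. Undoing the scaling,

$$\Delta^{\circ n}\succeq\operatorname{diag}(\delta_\ell^n)\qquad(n\ge2). \tag{11}$$

In particular, $\delta_\ell\le z_\ell:=\Delta_{\ell\ell}\le1$.

*2. Match the off-diagonal entries.* Put $r=j-k-1$ and $G=\Delta^{\circ(k+1)}\circ(I-\Delta)^{\circ r}$. By (11) and the Schur product theorem,

$$G\succeq\operatorname{diag}\big(\delta_\ell^{k+1}(1-z_\ell)^r\big).$$

For $\ell\ne\ell'$, we have $G_{\ell\ell'}=(-1)^r\Delta_{\ell\ell'}^j$ and

$$(R_j)_{\ell\ell'}=\Delta_{\ell\ell'}^j\sum_{n=0}^r(-1)^n\binom jn=(-1)^r\binom{j-1}k\Delta_{\ell\ell'}^j.$$

So $R_j-\binom{j-1}kG$ is diagonal. Since $(R_j)_{\ell\ell}=B_j(z_\ell)$, we obtain

$$R_j\succeq\operatorname{diag}\Big(B_j(z_\ell)-\tbinom{j-1}k(1-z_\ell)^r\big(z_\ell^{k+1}-\delta_\ell^{k+1}\big)\Big).$$

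*3. Compare the diagonal entries.* We have $B_j'(u)=j\binom{j-1}ku^k(1-u)^r$. Integration gives

$$B_j(z_\ell)-B_j(\delta_\ell)\ge\frac j{k+1}\binom{j-1}k(1-z_\ell)^r\big(z_\ell^{k+1}-\delta_\ell^{k+1}\big).$$

Since $j\ge k+1$, the claim follows. □

### B.5 Proof of Proposition 8

For $S\subset\{1,\dots,j\}$, let $\Pi_{j,S}$ act as $P_{U^\perp}$ in the tensor slots in $S$, and as $P_U$ in the others. These projections are mutually orthogonal. Define

$$\rho_{j,S}=\frac1{\sqrt m}\sum_\ell a_\ell\,\Pi_{j,S}w_\ell^{\otimes j},\qquad\rho=\bigoplus_{p<j\le J}c_j\sum_{|S|>k}\rho_{j,S}.$$

Then $\rho$ is an orthogonal projection of $g$, so $\langle g,\rho\rangle=\|\rho\|^2$. With $V=V_\eta$,

$$\operatorname{dist}(g,V)^2\ge2\langle g-P_Vg,\rho\rangle-\|\rho\|^2\ge\|\rho\|^2-2\|g\|\,\|P_V\rho\|. \tag{12}$$

*1. Show that $P_V\rho\to0$ in $L^2$.* The number of pairs $(j,S)$ is fixed, so we treat each separately. The subspace $V$ is $\mathcal F$-measurable, and

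$$P_{U^\perp}w_\ell=P_{U^\perp}\xi_\ell,\qquad P_Uw_\ell=\mu_\ell+P_U\xi_\ell.$$

If $|S|=j$, then $\rho_{j,S}=\Pi_{j,S}\psi$, with $\psi$ as in the second case of Lemma 10 and $i=j$. The operator $\Pi_{j,S}P_V\Pi_{j,S}$ has trace at most $d^p=o(d^j)$, so the lemma applies.

Now suppose $k<i=|S|<j$. Lemma 10 in degree one, applied to $I_m\otimes P_U$, gives

$$\mathbb E\|\Xi P_U\|_{\rm HS}^2/m\to0,$$

because this operator has trace $m^2=o(md)$.

In $\rho_{j,S}$, replace the factors $P_Uw_\ell$ by $\mu_\ell$, one slot at a time. By (7), the products of the other $j-1$ factors are the rows of a contraction. Each replacement therefore changes the tensor by at most $\|\Xi P_U\|_{\rm HS}/\sqrt m$.

The resulting tensor is $K\psi$, with $\psi$ as in the first case of Lemma 10. The map $K$ sends $\mathbf e_\ell$ to $a_\ell\mu_\ell^{\otimes(j-i)}$, applies $P_{U^\perp}$ in the other $i$ slots, and permutes the slots. It is an $\mathcal F$-measurable contraction, again by (7). Since $i>p-\gamma$,

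$$\operatorname{tr}(K^*P_VK)\le d^p=o(md^i).$$

Lemma 10 gives $\mathbb E\|P_VK\psi\|^2\to0$.

*2. Bound $\|\rho\|^2$.* The Gram matrices of the vectors $P_{U^\perp}w_\ell$ and $P_Uw_\ell$ are $\Delta$ and $I-\Delta$. Thus

$$\|\rho\|^2=\frac1m\sum_{p<j\le J}c_j^2\,a^\top R_ja.$$

On the event of Lemma 9, $\Delta$ is positive definite. Apply Lemma 11 and put $u_\ell=-\frac12\log\delta_\ell$. These numbers are non-negative, and their average is at most $\beta'$. Therefore

$$\|\rho\|^2\ge\frac1m\sum_\ell\Phi(u_\ell)-\sum_{j>J}c_j^2\ge\Phi_m(\beta')-\sum_{j>J}c_j^2.$$

Insert both steps into (12). Since $J$ may be arbitrarily large and $\varepsilon$ arbitrarily small, (5) completes the proof. □

## C ATTAINMENT AND RKHS COST

**Proof overview**

We quantise each weight direction separately, and let the GP supply the terms with at most $k$ unknown factors. A spectral truncation then translates between dimension and RKHS cost.

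### C.1 An Optimal Family

**Proposition 12 (Quantised directions).** *Assume (2) and (3). For every $\varepsilon>0$, there are constants $J,c>0$ and families of at most $e^{\beta md}$ subspaces such that, for large $d$, each $V_\eta$ consists of polynomials of degree at most $J$, has dimension at most $d^{p-c}$, and*

$$\Pr\Big\{\min_\eta\operatorname{dist}(g,V_\eta)^2\le\Phi_m(\beta)+\varepsilon\Big\}\ge1-\varepsilon.$$

*Proof.* Fix $\varepsilon'>0$, and choose $J>p$ with $\sum_{j>J}c_j^2\le\varepsilon'$. Take an allocation $(u_\ell)$ attaining $\Phi_m(\beta)$. Round its entries down to a finite grid, independent of $d$, so that each $\Phi(u_\ell)$ increases by at most $\varepsilon'$. This is possible because $\Phi$ is continuous and tends to zero.

A spherical cap of correlation $\alpha\in(0,1)$ has measure $(1-\alpha^2)^{d/2}e^{o(d)}$. For each grid value $u$, the standard random covering argument therefore gives a set $\mathcal C_u$ of $\lfloor e^{ud}\rfloor$ unit vectors with

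$$\max_{v\in\mathcal C_u}\langle v,w/|w|\rangle^2\ge1-e^{-2u}-o_P(1).$$

Let $\eta=(v_1,\dots,v_m)$ range over $\prod_\ell\mathcal C_{u_\ell}$. Define $V(v)$ as the span of two sets of polynomials: those of degree at most $p$, and those of degree at most $J$ whose degree in the coordinates orthogonal to $v$ is at most $k$. Put $V_\eta=\sum_\ell V(v_\ell)$. By (3),

$$\dim V_\eta\le C_J\big(d^{\lfloor p\rfloor}+md^k\big)\le d^{p-c}.$$

For a unit vector $w$ with $\langle v,w\rangle^2=1-\delta$, split each factor of $w^{\otimes j}$ along $v$ and $v^\perp$. This gives

$$\operatorname{dist}(\sigma_w,V(v))^2\le\sum_{j>p}c_j^2B_j(\delta)+\varepsilon'.$$

Also, $\mathbb E\|\sigma_{w_\ell}-\sigma_{w_\ell/|w_\ell|}\|^2\to0$, by continuity and polynomial growth. Choose $v_\ell$ to be the best codeword for $w_\ell$. This choice does not depend on the signs, so cross terms between the residuals have mean zero. Hence

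$$X_d:=\min_\eta\operatorname{dist}(g,V_\eta)^2-\Phi_m(\beta)\quad\text{satisfies}\quad\mathbb EX_d\le2\varepsilon'+o(1).$$

The negative part of $X_d$ is bounded and tends to zero in probability, by Proposition 8. Thus $\mathbb E(X_d)_+\le2\varepsilon'+o(1)$. Take $\varepsilon'=\varepsilon^2/3$ and apply Markov's inequality. □

### C.2 Proof of Theorem 3

Choose $p'>p$ with $\lfloor p'\rfloor=\lfloor p\rfloor$ and $\lfloor p'-\gamma\rfloor=k$. Replacing $p$ by $p'$ leaves $\Phi$ unchanged. Let $V_\eta$ be spanned by $D=\lfloor d^{p'}\rfloor$ leading eigenvectors of $T_\eta$. If $h$ has cost at most $d^p$, then

$$\operatorname{dist}(h,V_\eta)^2\le\lambda_{D+1}(T_\eta)\|h\|_{\mathcal H_{T_\eta}}^2\le d^p/D\to0. \tag{13}$$

Proposition 8 at exponent $p'$ gives the lower bound.

For attainment, take $T_\eta=P_{V_\eta}$ with the subspaces of Proposition 12. The function $P_{V_\eta}g$ has cost at most $d^{p-c}\|g\|^2$, and $\|g\|=O_P(1)$. Let $\varepsilon\downarrow0$ sufficiently slowly with $d$. □

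### C.3 Proofs of the Corollaries

*Proof of Corollary 4.* Write $\delta=e^{-2u}$. For ReLU, $c_j^2\asymp j^{-5/2}$ for even $j\ge2$, and $c_j=0$ for odd $j\ge3$. We have $B_j(\delta)\le\min\{1,(j\delta)^2\}$, and $B_j(\delta)\ge1/2$ when $j\delta\ge k+1$. Summation gives $\Phi(u)\asymp\delta^{3/2}$.

The tanh and Softplus activations are non-polynomial, and all their derivatives are square-integrable under the Gaussian measure. So $\sum_jj^{k+1}c_j^2<\infty$. The bounds $\delta^{k+1}\le B_j(\delta)\le(j\delta)^{k+1}$ give $\Phi(u)\asymp\delta^{k+1}$.

In both cases, $\Phi_m\le\Phi$ gives the upper bound for $\Phi_m$. Jensen's inequality for the exponential gives the lower bound. □

*Proof of Corollary 5.* Normalise all traces to one, and take $D$ as in (13). There is a grid of $e^{O(n\log d)}$ points such that every $T_\eta$ is within $1/D$ in operator norm of some grid operator $T_{\eta'}$.

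Let $P$ project onto the orthogonal complement of $D$ leading eigenvectors of $T_{\eta'}$. Then

$$\|Ph\|^2\le\|PT_\eta P\|_{\rm op}\|h\|_{\mathcal H_{T_\eta}}^2\le2\|h\|_{\mathcal H_{T_\eta}}^2/D.$$

Proposition 8 applies to the grid for every $\beta>0$. Let $\beta\downarrow0$ and use (5). □

*Proof of Corollary 6.* By (13) and continuity of $w\mapsto\sigma_w$, it suffices to treat uniform unit weights and subspaces of dimension at most $d^p$. Write $X_V=\operatorname{dist}(\sigma_w,V)^2$. We claim that, for fixed $u\ge0$ and $\varepsilon>0$ and all large $d$,

$$\sup_V\Pr\{X_V\le\Phi(u)-\varepsilon\}\le e^{-ud}. \tag{14}$$

Otherwise, along a subsequence, take $\lfloor e^{(u+h)d}\rfloor$ independent random rotations of a violating $V$. With probability tending to one, one of them has error at most $\Phi(u)-\varepsilon$. By Fubini's theorem, the same holds for some deterministic rotations. For small $h>0$, this contradicts Proposition 8 with $m=1$.

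Fix $\lambda>0$ and put $A_\lambda=\inf_u\{\Phi(u)+\lambda u\}$. Choose $0=u_0<\dots<u_n$ so that consecutive values of $\Phi$ differ by at most $\varepsilon$ and $\Phi(u_n)\le\varepsilon$. Splitting at the thresholds $\Phi(u_i)-\varepsilon$ and using (14) gives

$$\mathbb Ee^{-dX_V/\lambda}\le(n+2)e^{-d(A_\lambda-2\varepsilon)/\lambda}\le e^{-d(A_\lambda-3\varepsilon)/\lambda}.$$

The neurons are independent. For each $V$, their average error is therefore below $A_\lambda-\lambda\beta-4\varepsilon$ with probability at most $e^{-\beta md-\varepsilon md/\lambda}$. Take a union bound, and use $\sup_{\lambda>0}(A_\lambda-\lambda\beta)=\Phi_\infty(\beta)$. □

## D REGRESSION WITH LEARNED HYPERPARAMETERS

**Proof overview**

An exact posterior mean lies in a subspace determined by the prior and the inputs, which gives the lower bound. For the family of Proposition 12, the determinant term in the marginal likelihood is negligible. The selected mean is then an approximate least-squares estimator over the union of the subspaces.

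*Proof of Theorem 7.*

*1. Lower bounds.* For a prior with mean $\mu_\eta$ and kernel $K_\eta$, the posterior mean lies in

$$\operatorname{span}\{\mu_\eta,K_\eta(\cdot,x_1),\dots,K_\eta(\cdot,x_N)\},$$

whatever the amplitude and likelihood variance. This space has dimension at most $N+1$. Proposition 8 holds for every sequence of families, and hence uniformly over families. The inputs are independent of $g$, so we may apply it conditionally on them, with the exponent $p'$ of Appendix C.2. This proves (a). Part (b) follows from (1) and Theorem 3 at exponent $p'$.

*2. Reduce marginal likelihood to least squares.* Fix $\varepsilon$ and take the family of Proposition 12, with dimensions at most $D=d^{p-c}$. Let $K_\eta$ be the kernel of $P_{V_\eta}$, and use likelihood variance $\varsigma^2$. Write

$$\hat L(h)=\frac1N\sum_i(y_i-h(x_i))^2.$$

Up to a constant independent of $\eta$, minus twice the log marginal likelihood is

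$$\min_{h\in V_\eta}\Big\{\frac N{\varsigma^2}\hat L(h)+\|h\|^2\Big\}+\log\det\big(I+\varsigma^{-2}K_\eta(X,X)\big).$$

The minimiser is the posterior mean.

Each $K_\eta(x,x)$ is bounded by the diagonal of the projection kernel onto all polynomials of degree at most $J$. That diagonal has mean $\binom{d+J}J$. Since $K_\eta(X,X)$ has rank at most $D$, all the log determinants lie between $0$ and a common $O_P(D\log d)=o_P(N)$.

Let $h_*$ be a closest point to $g$ in $\bigcup_\eta V_\eta$. It depends only on $g$, and $\|h_*\|\le\|g\|$. Gaussian hypercontractivity gives $\|h\|_{L^4}\le3^{J/2}\|h\|$ for polynomials of degree at most $J$ (Janson, 1997). Khintchine's inequality and polynomial growth give $\|g\|_{L^4}=O_P(1)$. By Chebyshev's inequality, conditionally on $g$,

$$\hat L(\hat h)\le\hat L(h_*)+o_P(1)=\varsigma^2+\|g-h_*\|^2+o_P(1). \tag{15}$$

*3. Pass to a truncated population loss.* Fix $\lambda>1$ and consider the losses $\min\{(y-h(x))^2,\lambda^2\}$ for $h\in V_\eta$. They are squares of clipped functions from a vector space of dimension at most $D+1$. The VC-subgraph entropy bound shows that their expected uniform deviation from the population mean is $O(\lambda^2\sqrt{D/N})$ (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14).

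There are $e^{o(N)}$ subspaces, because $p>1+\gamma$. The bounded-differences inequality and a union bound make the deviation $o_P(1)$ over all of them. Let $Z=y-\hat h(x)$ for a fresh pair $(x,y)$, and let $\mathbb E'$ average over that pair. Then (15) gives

$$\mathbb E'\min\{Z^2,\lambda^2\}\le\varsigma^2+\|g-h_*\|^2+o_P(1). \tag{16}$$

*4. Remove the truncation.* Put $R=\mathbb E'Z^2=\varsigma^2+\|\hat h-g\|^2$. Hypercontractivity gives

$$\|Z\|_{L^4}\le\|y\|_{L^4}+3^{J/2}\big(\sqrt R+\|y\|_{L^2}\big).$$

Since $R\ge\varsigma^2$, it follows that $\mathbb E'Z^4\le AR^2$, where $A=O_P(1)$ does not depend on $\lambda$. Consequently,

$$\mathbb E'\min\{Z^2,\lambda R\}\ge R-\frac{\mathbb E'Z^4}{\lambda R}\ge R(1-A/\lambda).$$

Pointwise, $\min\{Z^2,\lambda^2\}\ge\min\{1,\lambda/R\}\min\{Z^2,\lambda R\}$. Hence

$$\mathbb E'\min\{Z^2,\lambda^2\}\ge(1-A/\lambda)\min\{R,\lambda\}.$$

The right-hand side of (16) is $O_P(1)$, and $\lambda$ can be taken arbitrarily large. Therefore

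$$\|\hat h-g\|^2\le\|g-h_*\|^2+o_P(1).$$

Apply Proposition 12 and let $\varepsilon\downarrow0$ sufficiently slowly with $d$. Together with (a), this proves (c). □
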